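# Optimal Unbiased Low-Rank Sketching for Streaming and Distributed Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank sketches of covariance matrices are often added across machines or over time, and their errors cancel when the sketches are independent and unbiased. The unbiased rank-$r$ sketch of least variance is known, but computing it requires the eigendecomposition of the whole $d\times d$ matrix. We determine how closely it can be matched in one pass. Adding one sampled projection to Frequent Directions gives an exactly unbiased rank-$r$ sketch whose variance is within a factor $1+\varepsilon$ of the offline optimum on every stream. It stores $O(dr/\sqrt\varepsilon)$ real numbers. For $r\ge2$ and small $\varepsilon$, every such algorithm needs $\Omega(d\min\{d,r/\sqrt\varepsilon\})$ bits. We then combine the sketch with an unbiased encoder to settle the randomized communication complexity of covariance sketching. For $s$ machines with $w$-bit entries, an $(\varepsilon,k)$-sketch costs $\Theta(sdkw+\sqrt s\,dk/\varepsilon)$ bits.

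**Keywords:** unbiased low-rank approximation, Frequent Directions, variance-optimal sampling, distributed covariance estimation

## 1. Introduction

Principal component analysis, ridge regression and adaptive preconditioning all depend on a matrix $C=\sum_t a_ta_t^\top$ built from data or gradient vectors $a_t\in\mathbb R^d$. When $d$ is large, this matrix is too expensive to store or transmit, so it is replaced by a low-rank sketch that is updated as the rows $a_t$ arrive.

The two standard kinds of sketch have different weaknesses. Frequent Directions (Liberty 2013, Ghashami et al. 2016) has an error controlled by the tail of the spectrum. However, it always underestimates $C$, so its errors accumulate when sketches are added. Row sampling and random projection are unbiased, but their variance grows with the leading eigenvalues.

Offline, both weaknesses can be avoided. The unbiased rank-$r$ approximation of least variance keeps the large eigenvalues and samples the small ones (Benzing et al. 2019, Barnes et al. 2025). If the rows are mutually orthogonal, reservoir sampling attains this optimum in one pass while storing $r$ rows (Chao 1982, Cohen et al. 2011). For general rows the eigenvectors keep moving, which raises our main question.

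> Can a one-pass algorithm with small memory match the variance of the best unbiased rank-$r$ approximation on every stream?

For $r\ge2$, we know of no earlier algorithm with $o(d^2)$ memory that was proved to come within any constant factor.

Our algorithm uses the fact that each step of Frequent Directions discards a multiple of a projection of fixed rank. Keeping one of these projections at random removes the bias and preserves the trace. We then apply the offline rule to the result. The central step of the analysis shows that trace-preserving noise affects the offline optimum only through $O(r)$ directions. With $O(\ell)$ stored vectors, the relative excess variance is therefore $O(r^2/\ell^2)$.

We obtain three results.

- **A one-pass sketch of nearly optimal variance.** It is unbiased, mergeable, and within a factor $1+\varepsilon$ of the offline variance, using $O(dr/\sqrt\varepsilon)$ real numbers. It also obeys a spectral error bound with probability one (Theorems 1 and 2).
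- **A memory lower bound.** The dependence on $d$, $r$ and $\varepsilon$ is optimal up to the word length. Attaining the offline variance exactly takes $\Omega(d^2)$ bits, even for $r=2$ (Theorem 3).
- **The communication cost of covariance sketching.** Huang et al. (2021) gave a randomized upper bound and a deterministic lower bound, leaving the randomized complexity open. We improve their upper bound and match it, in bits, up to a constant factor (Theorem 4).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 constructs the sketch, Section 5 gives the optimality results, and Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Three lines of research are closest to this paper.

**Variance-optimal unbiased approximation.** Cohen et al. (2011), building on Chao (1982), give variance-optimal reservoir sampling for distinct weighted items. Ting (2018) gives an unbiased counter sketch for repeated items. For matrices, Wang et al. (2018) optimize the probabilities of sampling singular components. Benzing et al. (2019) and Barnes et al. (2025) prove optimality among all unbiased rank-$r$ matrices; see also Bakong et al. (2026). Li et al. (2026) derive the optimal unbiased random projector for a weighted error, using fixed-size sampling in an eigenbasis. These results concern one compression of a known matrix, and we use their sampler as our last step. Benzing et al. also compress repeatedly along a sequence, but their optimality guarantee applies to each step separately.

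**Streaming matrix sketches.** The deterministic part of our algorithm, including its error bound, is Frequent Directions. Variants that compensate for the discarded mass remain biased (Desai et al. 2016, Luo et al. 2019). Removing a low-rank part and sampling the remainder is a familiar way to reduce variance, for example in trace estimation (Meyer et al. 2021). Woodruff (2014) proves that ordinary $(1+\varepsilon)$ low-rank approximation of the data matrix needs $\Omega(dr/\varepsilon)$ bits. Our lower bound also appends heavy rows to probe the stored information.

**Distributed estimation.** Huang et al. (2021) compute an $(\varepsilon,k)$-sketch with $O(sdk+\sqrt s\,dk\sqrt{\log d}/\varepsilon)$ words by sampling singular components. They show that deterministic protocols need $\Omega(sdk/\varepsilon)$ bits. A similar $\sqrt s$ saving occurs in distributed counting (Huang and Yi 2017). Our encoder uses randomized rounding with variable-length codes (Alistarh et al. 2017) and the linear one-bit estimator (Plan and Vershynin 2013). Our communication lower bound embeds mean estimation, for which information arguments are standard (Zhang et al. 2013).

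**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. All projections are orthogonal. For symmetric $A$, the matrix $A_+$ is obtained by setting the negative eigenvalues to zero. For $A\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, let
$$T_k(A)=\sum_{i>k}\lambda_i=\min\{\operatorname{tr}(QA):Q\text{ is a projection of rank }d-k\},$$
with $T_k=0$ for $k\ge d$. The second formula shows that $T_k$ is monotone and superadditive.

## 3. Problem Formulation: Unbiased Rank-$r$ Sketching

A one-pass algorithm reads a fixed sequence of rows in order, with free access to a random seed. Its memory is the state that it keeps between rows. The benchmark is
$$V_r(C)=\inf\{\mathbb E\|B-C\|_F^2:\ \mathbb EB=C,\ \operatorname{rank}B\le r\text{ almost surely}\},$$
where $B$ may be any random real $d\times d$ matrix.

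**Definition 1.** An algorithm is *$\varepsilon$-optimal at rank $r$* if, on every stream, its output has rank at most $r$ and satisfies $\mathbb EB=C$ and $\mathbb E\|B-C\|_F^2\le(1+\varepsilon)V_r(C)$.

We recall the offline solution. Let $A=\sum_i\lambda_iu_iu_i^\top\succeq0$ have rank greater than $r$, and define
$$\tau=\tau(A)=\min_{0\le k<r}\frac{T_k(A)}{r-k},\qquad \pi_i=\min\{1,\lambda_i/\tau\},\qquad p=\#\{i:\lambda_i\ge\tau\}.$$
The $\pi_i$ sum to $r$. Draw a set $J$ of exactly $r$ indices with inclusion probabilities $\pi_i$, for example by systematic sampling (Madow 1949), and put
$$\operatorname{Trunc}_r(A)=\sum_{i\in J}\max\{\lambda_i,\tau\}\,u_iu_i^\top .$$
This is $A$ times the projector of Li et al. (2026) for the weight matrix $A^2$. If $\operatorname{rank}A\le r$, put $\operatorname{Trunc}_r(A)=A$. Two associated quantities are
$$\Phi(A)=\sum_{i\le p}\lambda_i^2+(r-p)\tau^2,\qquad Y(A)=\tau I+(A-\tau I)_+ .$$

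**Proposition 1 (Offline optimum).** *Let $A\succeq0$ have rank greater than $r$. Then $p<r$ and $T_p(A)=(r-p)\tau$. The matrix $\operatorname{Trunc}_r(A)$ is unbiased, has squared Frobenius norm $\Phi(A)$, and attains*
$$V_r(A)=\Phi(A)-\|A\|_F^2,\qquad\text{where}\qquad \tau T_r(A)\le V_r(A)\le\tau T_p(A).\tag{1}$$
*Moreover, every square-integrable $B$ with $\mathbb EB=A$ satisfies*
$$\mathbb E\|B-A\|_F^2-V_r(A)=\mathbb E\|B-Y(A)\|_F^2-(d-r)\tau^2.\tag{2}$$

The optimality statement is due to Benzing et al. (2019) and Barnes et al. (2025). We include a proof because the later arguments need the forms (1) and (2).

**Example 1 (Classical unbiased sketches).** Sampling $\ell$ rows independently by squared norm has variance $((\operatorname{tr}C)^2-\|C\|_F^2)/\ell$. Gaussian projection has variance $((\operatorname{tr}C)^2+\|C\|_F^2)/\ell$. If $C$ has eigenvalues $(\Lambda,1,1)$ with $\Lambda\ge2$, both exceed $4\Lambda/\ell$, while $V_2(C)=2$. Further unbiased compression can only add variance. Hence no fixed $\ell$ brings either method within a constant factor of the optimum.

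## 4. Frequent Directions with a Projection Reservoir

### 4.1. Design of the Sketch

The algorithm keeps a Frequent Directions matrix $D$, the total shrinkage $\Delta$, and one projection $P$. The two matrices are stored in factored form, which takes $O(d\ell)$ real numbers.

**Algorithm 1 (Unbiased Frequent Directions with parameter $\ell$).**

1. Set $D=0$, $\Delta=0$ and $P=0$.
2. For each row $a$, set $D\leftarrow D+aa^\top$. If $D$ now has rank $\ell$:
   - let $\delta$ be its smallest nonzero eigenvalue and $\Pi$ the projection onto its range;
   - set $D\leftarrow D-\delta\Pi$ and $\Delta\leftarrow\Delta+\delta$;
   - with probability $\delta/\Delta$, set $P\leftarrow\Pi$.
3. Return $\widehat C=D+\Delta P$. If a rank $r<\ell$ is requested, return $B=\operatorname{Trunc}_r(\widehat C)$.

**Theorem 1 (Unbiasedness and sure error bounds).** *On every stream, $\Delta$ is nonrandom, $\widehat C\succeq0$ and $\mathbb E\widehat C=C$. With probability one, for all $0\le k<\ell$,*
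$$\operatorname{tr}\widehat C=\operatorname{tr}C,\qquad \|\widehat C-C\|\le\Delta\le\frac{\min\{T_k(C),T_k(\widehat C)\}}{\ell-k}.\tag{3}$$

Thus doubling the memory of Frequent Directions removes its bias and retains its worst-case spectral bound.

### 4.2. Merging and Batched Updates

The proof of Theorem 1 uses only the following invariant: $C=D+\Delta\,\mathbb EP$, where $D\succeq0$ and $\Delta$ are nonrandom, and $P$ is a projection of rank $\ell$ whenever $\Delta>0$.

To merge two states, set $\Delta=\Delta_1+\Delta_2$ and, if this is positive, keep $P_j$ with probability $\Delta_j/\Delta$. Then start from $D_1$ and feed in the rows of a factorization of $D_2$. This preserves the invariant, so Theorems 1 and 2 hold after any fixed sequence of merges.

The invariant also allows batching. Buffer $\ell$ rows, diagonalize $D$ plus their covariance, and feed the resulting orthogonal rows into an emptied $D$. These updates act only on eigenvalues and index sets. The amortized cost is $O(d\ell)$ operations per row, as for Frequent Directions.

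## 5. The Optimal Cost of Unbiased Sketching

### 5.1. Memory in the Streaming Setting

Our main theorem compares Algorithm 1 with the offline optimum on each individual stream.

**Theorem 2 (Nearly optimal variance in one pass).** *Let $\ell>r$ and $\theta=r/(\ell-r)$. The output $B$ of Algorithm 1 is positive semidefinite, has rank at most $r$, and satisfies*
$$\mathbb EB=C,\qquad \mathbb E\|B-C\|_F^2\le(1+4\theta^2)\,V_r(C).$$
*With probability one,*
$$\|B-C\|\le(1+\theta)\min_{0\le k<r}\frac{T_k(C)}{r-k}.$$
*In particular, the choice $\ell=r+\lceil2r/\sqrt\varepsilon\rceil$ is $\varepsilon$-optimal at rank $r$.*

The variance of $\widehat C$ alone can be of order $(r/\ell)V_r(C)$. Adding the variances of the two stages would therefore suggest taking $\ell$ of order $r/\varepsilon$. This is too pessimistic, because the second moment of $B$ depends on the small eigenvalues of $\widehat C$ only through their sum. Most of the noise introduced during the pass is noise that the final truncation would have introduced anyway.

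The resulting square-root dependence cannot be improved.

**Theorem 3 (Memory lower bound).** *Let $2\le r\le d$ and $0<\varepsilon\le1/100$. Every one-pass algorithm that is $\varepsilon$-optimal at rank $r$ uses at least*
$$\frac d{1000}\min\Big\{d,\frac r{\sqrt\varepsilon}\Big\}$$
*bits of memory. This holds even for integer rows with $O(\log(d/\varepsilon))$-bit entries.*

**Remark 1.** Storing $C$ takes $O(d^2)$ numbers, so Theorems 2 and 3 match throughout this range, except that the upper bound counts real numbers and the lower bound counts bits. Letting $\varepsilon\to0$ shows that exact optimality requires $\Omega(d^2)$ bits. The condition $r\ge2$ is necessary: sampling one row by squared norm attains $V_1(C)$ exactly.

### 5.2. Communication in the Distributed Setting

Suppose that the rows are split among $s$ machines, so that $C=\sum_iC_i$. Each machine holds at most $2^w$ rows with integer entries of absolute value at most $2^w$, where $w\ge8\log_2(2sd)$ is an integer. The machines share randomness and exchange messages with a coordinator. The cost is the worst-case total number of bits.

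Following Huang et al. (2021), call $\widetilde C\succeq0$ an *$(\varepsilon,k)$-sketch* if
$$\|\widetilde C-C\|\le\varepsilon\,T_k(C)/k.$$
The coordinator must output one with probability at least $2/3$ on every input. It can afterwards keep only the top $O(k/\varepsilon)$ eigenvalues, losing a constant factor in $\varepsilon$.

We need to turn each local sketch into bits so that the errors add like $\sqrt s$ in spectral norm, with no logarithm. The encoder follows the same plan as Algorithm 1: describe the large eigenvalues directly, then estimate the remainder without bias.

**Algorithm 2 (Unbiased encoding of $A\succeq0$ at level $\beta>0$).**

1. For each of the $h$ eigenpairs with $\mu_j:=\lambda_j/\beta\ge1$, let $v_j=\sqrt{\mu_j}\,u_j$ and $q_j=\lceil\sqrt{\mu_j}\rceil$.
2. Round each $v_j$ twice, independently and without bias in each coordinate, to neighboring points of the grid with spacing $1/(q_j\sqrt d)$. Call the results $v_j'$ and $v_j''$, and put $F=\beta\sum_jv_j'v_j''^\top$. Repeat until $\|F-\beta\sum_jv_jv_j^\top\|_F^2\le2h\beta^2$.
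3. Put $G=A-F$, $m=1+\lfloor\sum_{j=1}^d\min\{1,\lambda_j/\beta\}\rfloor$, $\nu=\beta\sqrt{3m}$ and $b=dm$.
4. Take shared $d\times d$ standard Gaussian matrices $W_1,\dots,W_b$ and independent standard Gaussian scalars $\xi_1,\dots,\xi_b$. Compute
$$y_a=\operatorname{sign}\Big(\langle W_a,G\rangle+\xi_a\sqrt{\nu^2-\|G\|_F^2}\Big).$$
5. Send $h$, $m$, the $q_j$, the rounded vectors and the signs. The decoder returns
$$\widetilde A=F+\sqrt{\pi/2}\;\frac\nu b\sum_ay_aW_a .$$

**Proposition 2 (Unbiased encoding).** *Algorithm 2 is well defined, sends $O(d+d\log\det(I+A/\beta))$ bits, and satisfies $\mathbb E\widetilde A=A$. Independent encodings of $A_1,\dots,A_s$ satisfy*
$$\mathbb E\Big\|\sum_i(\widetilde A_i-A_i)\Big\|\le8\beta\sqrt s.$$

Running Algorithm 1 and then Algorithm 2 on every machine gives an optimal protocol.

**Theorem 4 (Randomized communication complexity).** *Let $1\le k\le d/2$ and $k/(d\sqrt s)\le\varepsilon\le1$. The communication complexity of computing an $(\varepsilon,k)$-sketch is*
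$$\Theta\Big(sdkw+\frac{\sqrt s\,dk}{\varepsilon}\Big)\text{ bits}.$$
*For the upper bound, each machine makes one pass storing $O(dk/\varepsilon)$ real numbers, exchanges one scalar with the coordinator, and sends one message. The lower bound allows any number of rounds, even if every message is broadcast.*

With $O(w)$-bit words, the second term improves on that of Huang et al. (2021) by a factor of order $w\sqrt{\log d}$. The lower bound shows that their dependence on $s$, $k$ and $\varepsilon$ was the right one.

## 6. Conclusion

The variance of the best unbiased rank-$r$ approximation can be matched within a factor $1+\varepsilon$ in one pass, and the memory required is of order $d\min\{d,r/\sqrt\varepsilon\}$ up to the word length. Encoding the sketch without bias yields the optimal number of bits for distributed covariance sketching.

Two questions remain. One is to remove the word-length gap in the streaming bounds. The other is to treat signed updates $x_ty_t^\top$, where cancellation destroys the trace identity used in Theorem 2.

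## References

Alistarh D, Grubic D, Li J, Tomioka R, Vojnovic M (2017) QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

Bakong K, Massoulié L, Oyallon E, Scaman K (2026) Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701.

Barnes LP, Cameron S, Howard B (2025) On unbiased low-rank approximation with minimum distortion. arXiv preprint.

Benzing F, Gauy MM, Mujika A, Martinsson A, Steger A (2019) Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*.

Chao MT (1982) A general purpose unequal probability sampling plan. *Biometrika* 69.

Cohen E, Duffield N, Kaplan H, Lund C, Thorup M (2011) Efficient stream sampling for variance-optimal estimation of subset sums. *SIAM J. Comput.* 40.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

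Desai A, Ghashami M, Phillips JM (2016) Improved practical matrix sketching with guarantees. *IEEE Trans. Knowl. Data Eng.* 28.

Ghashami M, Liberty E, Phillips JM, Woodruff DP (2016) Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45.

Huang Z, Lin X, Zhang W, Zhang Y (2021) Communication-efficient distributed covariance sketch, with application to distributed PCA. *JMLR* 22.

Huang Z, Yi K (2017) The communication complexity of distributed ε-approximations. *SIAM J. Comput.* 46.

Li Z, Ren T, Zhang Z, Chen X, Peng Y (2026) Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632.

Liberty E (2013) Simple and deterministic matrix sketching. *KDD*.

Luo L, Chen C, Zhang Z, Li WJ, Zhang T (2019) Robust Frequent Directions with application in online learning. *JMLR* 20.

Madow WG (1949) On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.

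Meyer RA, Musco C, Musco C, Woodruff DP (2021) Hutch++: Optimal stochastic trace estimation. *SOSA*.

Plan Y, Vershynin R (2013) Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inform. Theory* 59.

Ting D (2018) Data sketches for disaggregated subset sum and frequent item estimation. *SIGMOD*.

Wang H, Sievert S, Liu S, Charles Z, Papailiopoulos D, Wright S (2018) ATOMO: Communication-efficient learning via atomic sparsification. *NeurIPS*.

Woodruff DP (2014) Low rank approximation lower bounds in row-update streams. *NeurIPS*.

Zhang Y, Duchi JC, Jordan MI, Wainwright MJ (2013) Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.

## Appendix

### Proof of Proposition 1

We have
$$\sum_i\min\{\lambda_i,\tau\}=\min_{0\le k\le d}\big(k\tau+T_k(A)\big),$$
and the minimum is attained at $k=p$. Over $k<r$ the smallest value is $r\tau$, by the definition of $\tau$. For $k\ge r$ the value exceeds $r\tau$, because $T_r(A)>0$ and $\tau>0$. Hence $p<r$, $T_p(A)=(r-p)\tau$ and $\sum_i\pi_i=r$.

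Unbiasedness follows from $\pi_i\max\{\lambda_i,\tau\}=\lambda_i$. The set $J$ contains $1,\dots,p$ and $r-p$ other indices, so the squared norm is $\Phi(A)$.

The matrix $Y=Y(A)$ has eigenvalues $\max\{\lambda_i,\tau\}$. Therefore
$$\langle Y,A\rangle=\Phi(A),\qquad\|Y\|_F^2=\Phi(A)+(d-r)\tau^2.\tag{4}$$
If $\mathbb EB=A$, expanding the squares gives
$$\mathbb E\|B-A\|_F^2=\Phi(A)-\|A\|_F^2+\mathbb E\|B-Y\|_F^2-(d-r)\tau^2.$$
By the Eckart–Young theorem,
$$\|B-Y\|_F^2\ge(d-r)\tau^2\quad\text{whenever }\operatorname{rank}B\le r.\tag{5}$$
Thus $V_r(A)\ge\Phi(A)-\|A\|_F^2$, and $\operatorname{Trunc}_r(A)$ attains this value. Identity (2) follows.

Finally, $V_r(A)=\sum_{i>p}\lambda_i(\tau-\lambda_i)\le\tau T_p(A)$. The relation $T_p(A)=(r-p)\tau$ gives $\sum_{p<i\le r}(\tau-\lambda_i)=T_r(A)$. Splitting the sum for $V_r(A)$ at $r$, we obtain
$$V_r(A)\ge\lambda_rT_r(A)+(\tau-\lambda_r)T_r(A)=\tau T_r(A).\qquad\blacksquare$$

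### Proof of Theorem 1

The updates of $D$ and $\Delta$ use no randomness, and they leave $D\succeq0$ with rank less than $\ell$. A shrinking step subtracts $\delta\Pi$ from $D$. It also changes $\Delta\,\mathbb EP$ to
$$(\Delta+\delta)\Big(\frac{\Delta}{\Delta+\delta}\mathbb EP+\frac{\delta}{\Delta+\delta}\Pi\Big)=\Delta\,\mathbb EP+\delta\Pi .$$
By induction, $C=D+\Delta\,\mathbb EP=\mathbb E\widehat C$.

If $\Delta=0$, then $\widehat C=C$ and (3) is immediate. Otherwise both $P$ and $X=\mathbb EP$ lie between $0$ and $I$ and have trace $\ell$. Hence $\widehat C-C=\Delta(P-X)$ has trace zero and norm at most $\Delta$. Also $T_k(X)\ge\ell-k$ and $T_k(P)=\ell-k$. Since $C\succeq\Delta X$ and $\widehat C\succeq\Delta P$, monotonicity of $T_k$ completes the proof. $\blacksquare$

### Proof of Theorem 2

Both stages are unbiased, so $\mathbb EB=C$. If $\operatorname{rank}C\le r$, then (3) gives $\Delta=0$, and $B=C$. Assume that $\operatorname{rank}C>r$. Then $\operatorname{rank}\widehat C>r$ as well: this follows from (3) if $\Delta>0$, and from $\widehat C=C$ otherwise.

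Write $N=\widehat C-C$, $\tau=\tau(C)$ and $\hat\tau=\tau(\widehat C)$. By Theorem 1,
$$\mathbb EN=0,\qquad\operatorname{tr}N=0,\qquad\|N\|\le\Delta,\qquad r\Delta\le\theta\min\{T_r(C),T_r(\widehat C)\}.\tag{6}$$

*Step 1: the threshold is stable.* We claim that
$$\Delta+|\hat\tau-\tau|\le\theta\tau.\tag{7}$$
Suppose first that $\hat\tau\ge\tau$, and let $p$ be the index associated with $C$. The traces agree, and each of the top $p$ eigenvalues moves by at most $\Delta$. Thus $T_p(\widehat C)\le T_p(C)+p\Delta$, and so
$$\hat\tau\le\frac{T_p(\widehat C)}{r-p}\le\tau+\frac{p\Delta}{r-p}.$$
Using (6),
$$\Delta+\hat\tau-\tau\le\frac{r\Delta}{r-p}\le\theta\,\frac{T_r(C)}{r-p}\le\theta\,\frac{T_p(C)}{r-p}=\theta\tau.$$
If $\hat\tau<\tau$, exchange $C$ and $\widehat C$ in this argument. It gives $\Delta+\tau-\hat\tau\le\theta\hat\tau\le\theta\tau$.

*Step 2: the excess variance involves a matrix of rank at most $2r$.* Let $B_0=\operatorname{Trunc}_r(C)$, drawn independently, and let $\widehat Y=Y(\widehat C)$. Applying (4) and (5) to $\widehat C$ gives
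$$\Phi(C)=\|B_0\|_F^2\ge2\langle\widehat Y,B_0\rangle-\Phi(\widehat C).$$
Average over $B_0$, and use $\langle\widehat Y,\widehat C\rangle=\Phi(\widehat C)$ and $\operatorname{tr}N=0$. This yields
$$\Phi(\widehat C)-\Phi(C)\le2\langle\widehat Y,N\rangle=2\langle(\widehat C-\hat\tau I)_+,N\rangle.$$
Define
$$H=(\widehat C-\hat\tau I)_+-(C-\tau I)_+ .$$
Each of the two terms has rank less than $r$. The second is nonrandom, so its inner product with $N$ has mean zero. Since $\mathbb E\|B-C\|_F^2=\mathbb E\Phi(\widehat C)-\|C\|_F^2$, we conclude that
$$\mathbb E\|B-C\|_F^2-V_r(C)=\mathbb E\Phi(\widehat C)-\Phi(C)\le2\,\mathbb E\langle H,N\rangle.\tag{8}$$

*Step 3: bounding $H$.* The map $A\mapsto A_+$ is the Euclidean projection onto a closed convex cone. It therefore satisfies $\|A_+-A'_+\|_F^2\le\langle A_+-A'_+,A-A'\rangle$. Together with (7), this gives
$$\frac{\|H\|_*^2}{2r}\le\|H\|_F^2\le\langle H,N-(\hat\tau-\tau)I\rangle\le\theta\tau\|H\|_* .$$
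Hence $\|H\|_*\le2r\theta\tau$. By (6) and (1),
$$\langle H,N\rangle\le2r\Delta\,\theta\tau\le2\theta^2\,\tau T_r(C)\le2\theta^2V_r(C).$$
Substituting in (8) proves the variance bound.

For the spectral bound, every eigenvalue of $B-\widehat C$ lies in $[-\hat\tau,\hat\tau]$. Thus $\|B-C\|\le\hat\tau+\Delta\le(1+\theta)\tau$ by (7). $\blacksquare$

### An information inequality

Both lower bounds use the following standard fact.

**Lemma 1.** *Let $Z$ be a vector of independent uniform signs and let $\sigma$ be an independent seed. Suppose that $M=M(Z,\sigma)$ takes at most $2^b$ values for each $\sigma$. Then $\mathbb E\|\mathbb E[Z\mid M,\sigma]\|_2^2\le(2\ln2)\,b$.*

*Proof.* Measure information in nats. Pinsker's inequality gives $I(Z_j;M\mid\sigma)\ge\frac12\mathbb E\big[(\mathbb E[Z_j\mid M,\sigma])^2\big]$. Independence of the coordinates gives $\sum_jI(Z_j;M\mid\sigma)\le I(Z;M\mid\sigma)\le b\ln2$. $\blacksquare$

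### Proof of Theorem 3

Let $t=\lfloor r/2\rfloor$, let $n$ be the largest perfect square that is at most $d/2$, and put
$$L=t\Big\lfloor\min\Big\{\frac d{2t},\frac1{10\sqrt\varepsilon}\Big\}\Big\rfloor,\qquad\Lambda=\big\lceil\sqrt{4L/\varepsilon}\,\big\rceil^2 .$$
Then $n\ge d/8$ and $t\le L\le d/2$.

Let $z_1,\dots,z_L$ be supported on the last $n$ coordinates, with independent uniform entries $\pm n^{-1/2}$ there. The stream begins with the rows $e_l+z_l$ for $l\le L$. Their covariance $A$ has trace $2L$.

Partition $\{1,\dots,L\}$ into blocks of size $t$. For a block $K$, continue the stream with the rows $\sqrt\Lambda\,e_l$ for $l\in K$. The final matrix is $C=A+\Lambda P_K$, where $P_K$ projects onto the coordinates in $K$. Scaling every row by $\sqrt n$ makes the entries integers of the stated size and does not affect the argument. We claim that, for every choice of the $z_l$ and of $K$,
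$$\mathbb E\|(B-C)P_K\|_F^2\le t/5.\tag{9}$$

If $\operatorname{rank}C\le r$, then $V_r(C)=0$ and the claim is trivial. Otherwise,
$$T_t(C)\le\operatorname{tr}((I-P_K)C)\le2L,\qquad\tau=\tau(C)\le\frac{2L}{r-t}\le\frac{2L}t,\qquad\lambda_t(C)\ge\Lambda\ge2\tau .$$
Hence $p\ge t$, and (1) gives $V:=V_r(C)\le4L^2/t$.

*Step 1: the output is accurate on the top eigenspace.* Let $U$ project onto the top $t$ eigenvectors of $C$, and let $Y=Y(C)$. Because $\lambda_t(C)\ge2\tau$, we have $YU=CU$ and $Y^2-\tau^2I\succeq\frac34YUY$. Let $Q$ be a rank-$r$ projection with $QB=B$. Then
$$\begin{aligned}\|B-Y\|_F^2-(d-r)\tau^2&=\|Q(B-Y)\|_F^2+\operatorname{tr}\big((I-Q)(Y^2-\tau^2I)\big)\\&\ge\|Q(B-Y)U\|_F^2+\tfrac34\|(I-Q)(B-Y)U\|_F^2\\&\ge\tfrac34\|(B-C)U\|_F^2 .\end{aligned}$$
By (2) and $\varepsilon$-optimality, $\mathbb E\|(B-C)U\|_F^2\le\frac43\varepsilon V$.

*Step 2: the top eigenspace nearly contains the block.* Since $\Lambda P_K\preceq C$ and $\lambda_{t+1}(C)\le T_t(C)\le2L$,
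$$\|(I-U)P_K\|^2=\|(I-U)P_K(I-U)\|\le2L/\Lambda\le\varepsilon/2 .$$
It follows that
$$\|(B-C)P_K\|_F\le\|(B-C)U\|_F+\sqrt{\varepsilon/2}\,\|B-C\|_F .$$
Now use Minkowski's inequality and $\mathbb E\|B-C\|_F^2\le2V$:
$$\mathbb E\|(B-C)P_K\|_F^2\le\big(\sqrt{4/3}+1\big)^2\varepsilon V\le20\,\varepsilon L^2/t\le t/5 .$$
This proves (9).

*Step 3: decoding.* Let $M$ be the $b$-bit state after the first $L$ rows, and let $\sigma$ be the seed. From $(M,\sigma)$ we can simulate the continuation for every block. For $l\in K$, the last $n$ coordinates of $Ce_l$ are those of $z_l$. Estimate them by the same coordinates of $Be_l$. By (9), the expected squared error summed over all blocks is at most $L/5$.

Let $Z$ be the vector of all $Ln$ signs. After rescaling, we have estimated $Z$ with mean squared error at most $Ln/5$. The conditional mean does at least as well, so $\mathbb E\|\mathbb E[Z\mid M,\sigma]\|_2^2\ge4Ln/5$. Lemma 1 gives $b\ge Ln/2$.

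Finally, $t\ge r/3$ implies $L\ge\min\{d/4,\,r/(60\sqrt\varepsilon)\}$. Combining this with $n\ge d/8$ proves the theorem. $\blacksquare$

### Proof of Proposition 2

*The algorithm is well defined.* Rounding gives $\mathbb E\|v_j'\|_2^2\le\mu_j+1/(4\mu_j)$, and the same holds for $v_j''$. The matrices $v_j'v_j''^\top-v_jv_j^\top$ are independent and centered. Each has expected squared Frobenius norm at most
$$\big(\mu_j+1/(4\mu_j)\big)^2-\mu_j^2\le1 .$$
By Markov's inequality, each attempt in step 2 succeeds with probability at least $1/2$. After a success, Cauchy–Schwarz gives
$$\|G\|_F\le\beta\sqrt{2h}+\Big(\sum_{\lambda_j<\beta}\lambda_j^2\Big)^{1/2}\le\sqrt3\,\Big(h\beta^2+\beta\sum_{\lambda_j<\beta}\lambda_j\Big)^{1/2}\le\nu .$$

*Length.* The integer vector $q_j\sqrt d\,v_j'$ has average absolute entry at most $q_j\sqrt{\mu_j}+1\le3\mu_j$. Encode each integer $x$ by a prefix code of length $O(1+\log(1+|x|))$. By concavity, $q_j$, $v_j'$ and $v_j''$ together take $O(d\log(1+\mu_j))$ bits. The remaining data take $O(dm)$ bits, and $m\le1+\sum_j\log_2(1+\lambda_j/\beta)$.

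*Error.* Condition on $F$. In $\mathbb R^{d^2+1}$, consider the unit vector and the standard Gaussian vectors
$$g=\Big(G,\sqrt{\nu^2-\|G\|_F^2}\Big)\Big/\nu,\qquad\Omega_a=(W_a,\xi_a).$$
Write $\Omega_a=\zeta_ag+\Omega_a^\perp$ with $\Omega_a^\perp\perp g$, so that $y_a=\operatorname{sign}\zeta_a$. The component $\Omega_a^\perp$ is symmetric and independent of $\zeta_a$. Therefore $\Omega_a'=\zeta_ag+y_a\Omega_a^\perp$ is again standard Gaussian, and
$$y_a\Omega_a=\Omega_a'+(|\zeta_a|-\zeta_a)g .$$
Let $W_a'$ be the matrix part of $\Omega_a'$. Then
$$\widetilde A-A=\sqrt{\frac\pi2}\,\frac\nu b\sum_aW_a'+\sqrt{\frac\pi2}\,\frac Gb\sum_a\Big(|\zeta_a|-\zeta_a-\sqrt{2/\pi}\Big).$$
Both terms are centered, which proves unbiasedness.

Since $\nu^2/b=3\beta^2/d$, the first term has independent Gaussian entries of variance $3\pi\beta^2/(2d)$. A standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$ (Davidson and Szarek 2001). The sum of $s$ independent first terms thus has expected norm at most $\beta\sqrt{6\pi s}$.

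Since $\operatorname{Var}(|\zeta_a|-\zeta_a)\le2$, the second term has expected squared Frobenius norm at most $3\pi\beta^2/d$. The sum of $s$ independent second terms has expected norm at most $\beta\sqrt{3\pi s}$. The claim follows because $\sqrt{6\pi}+\sqrt{3\pi}<8$. $\blacksquare$

### Proof of Theorem 4

Put $\alpha=\varepsilon/k\le1$.

**Upper bound.** Machine $i$ runs Algorithm 1 with $\ell=k+\lceil32/\alpha\rceil$ and obtains $\widehat C_i$ and $\Delta_i$. Let $t_i=T_k(\widehat C_i)$. By (3),
$$\Delta_i\le\alpha t_i/32,\qquad t_i\le T_k(C_i)+k\Delta_i\le2T_k(C_i).$$
Each machine sends $t_i$ rounded down to a multiple of $1/s$. The coordinator returns the sum $R$ of these numbers. This costs $O(sw)$ bits. By superadditivity of $T_k$,
$$R\le2T_k(C),\qquad\sum_it_i\le R+1 .$$
Set
$$\gamma=\max\{\alpha R/2,\ 1/3\},\qquad\beta=\gamma/(100\sqrt s).$$
Then $\alpha\sum_it_i\le5\gamma$, and so $\sum_i\Delta_i\le\gamma/4$.

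Each machine now encodes $\widehat C_i$ independently at level $\beta$. Let $X$ be the symmetric part of the sum of the decoded matrices. Conditionally on the $\widehat C_i$, Proposition 2 and Markov's inequality bound the total encoding error by $\gamma/4$ with probability at least $0.68$. On that event, $\|X-C\|\le\gamma/2$.

- If $\gamma=1/3$, rounding the entries of $X$ recovers the integer matrix $C$ exactly.
- Otherwise the coordinator outputs $X_+$. Because $C\succeq0$, we have $\|X_+-X\|\le\|X-C\|$. Hence $\|X_+-C\|\le\gamma=\alpha R/2\le\alpha T_k(C)$.

It remains to count bits. We have $\operatorname{tr}\widehat C_i=\operatorname{tr}C_i\le d\,8^w$ and $\beta\ge1/(300\sqrt s)$. So each of the top $k$ eigenvalues contributes $O(w)$ to $\log\det(I+\widehat C_i/\beta)$. The remaining eigenvalues contribute $O(t_i/\beta)$. Since $\sum_it_i/\beta\le500\sqrt s/\alpha$, the total cost is $O(sdkw+\sqrt s\,d/\alpha)$.

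**Lower bound.** Consider a protocol of cost $b$. Let $\sigma$ contain all its randomness, and let $M$ be its transcript. For fixed $\sigma$, the inputs that produce a given transcript form a product set. Inputs that are independent across machines therefore remain independent given $(M,\sigma)$.

Let $n=\lfloor d/2\rfloor$. We use two distributions of the following form. Machine $i$ has an independent $n\times m$ matrix $Z_i$, where $m\le d/2$. Its $l$th row is $\Lambda e_l$ plus the $l$th column of $Z_i$, placed in the last $n$ coordinates. The lower-left $n\times m$ block of $C$ is then $\Lambda S$, where $S=\sum_iZ_i$. Let $\widehat S$ be the same block of the output, divided by $\Lambda$.

*The term $sdkw$.* Take $m=k$ and $\Lambda=2^w$. Let the entries of $Z_i$ be uniform on $\{1,\dots,q\}$, where $q=\lfloor2^{w/4}\rfloor\ge16$. Taking the trace outside the first $k$ coordinates gives $T_k(C)\le sknq^2$. The permitted error is thus at most $snq^2<\Lambda/2$. Rounding $\widehat S$ therefore recovers $S$ with probability at least $2/3$.

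The sum $S$ and the other machines' inputs determine $Z_i$. Conditional independence and Fano's inequality give, in bits,
$$\mathsf H(Z_i\mid M,\sigma)=\mathsf H\big(Z_i\mid M,\sigma,(Z_j)_{j\ne i}\big)\le1+\tfrac13kn\log_2q,$$
where $\mathsf H$ denotes entropy. Consequently,
$$b\ge I(Z_1,\dots,Z_s;M\mid\sigma)\ge s\big(\tfrac23kn\log_2q-1\big)=\Omega(sdkw).$$

*The term $\sqrt s\,d/\alpha$.* Take $m=\lfloor1/(100\alpha\sqrt s)\rfloor$. The assumption on $\varepsilon$ gives $m\le d/100$. If $m=0$, then $\sqrt s\,d/\alpha<100sd$ and the previous bound suffices.

Otherwise let $\Lambda=\lceil\sqrt n\rceil$, and let the entries of $Z_i$ be uniform signs. Then $T_k(C)\le\operatorname{tr}C\le2sm\Lambda^2$. Whenever the protocol succeeds,
$$\|\widehat S-S\|_F\le\sqrt m\cdot2\alpha sm\Lambda\le\sqrt{smn}/25 .$$

Put $\Xi=S/\sqrt{smn}$. A sum of $s$ independent signs has fourth moment at most $3s^2$. Thus $\mathbb E\|\Xi\|_F^2=1$ and $\mathbb E\|\Xi\|_F^4\le3$, and Hölder's inequality gives $\mathbb E\|\Xi\|_F\ge1/\sqrt3$.

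Let $\Gamma=\widehat S/\|\widehat S\|_F$, with $\Gamma=0$ if $\widehat S=0$. On success, $\langle\Gamma,\Xi\rangle\ge\|\Xi\|_F-2/25$. On failure, $\langle\Gamma,\Xi\rangle\ge-\|\Xi\|_F$. The success probability is at least $2/3$ for each input, so
$$\mathbb E\langle\Gamma,\Xi\rangle\ge\frac1{3\sqrt3}-\frac2{25}>\frac1{10}.$$
Since $\Gamma$ is a function of $(M,\sigma)$, Cauchy–Schwarz gives
$$\mathbb E\|\mathbb E[S\mid M,\sigma]\|_F^2\ge smn/100 .$$

On the other hand, the $Z_i$ are conditionally independent, so their conditional variances add. Therefore
$$\begin{aligned}\mathbb E\|\mathbb E[S\mid M,\sigma]\|_F^2&=smn-\sum_i\mathbb E\|Z_i-\mathbb E[Z_i\mid M,\sigma]\|_F^2\\&=\sum_i\mathbb E\|\mathbb E[Z_i\mid M,\sigma]\|_F^2\ \le\ (2\ln2)\,b,\end{aligned}$$
where the last step is Lemma 1. Hence $b=\Omega(smn)=\Omega(\sqrt s\,d/\alpha)$.

The larger of the two lower bounds is at least half their sum, which completes the proof. $\blacksquare$
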